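# Sharp Limits of Identification in Linear Potential Games: A Stability Threshold, Factorial Fibres, and Generic Intervention Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential-game structure restricts the feedback matrix $B$ of a linear cyclic causal model. We determine how much identification it gives in two settings of Dadgostari and Nazemi (2026).

In the first, $m$ players are observed, $B$ is symmetric with zero diagonal, the independent disturbances have unknown variances, and the data are second moments. If a stable game shares its covariance with another symmetric game, their spectral radii sum to more than $2$. This threshold is sharp. For fixed $0<r\le1$ and $R>2-r$, there are open sets of games with spectral radius below $r$, each sharing its covariance with $m^{(1+o(1))m}$ games of spectral radius at most $R$. Without spectral restrictions, the largest generic covariance fibre has between $m!$ and $12^m m!$ points. The previous upper bound was $2^{O(m^2)}$.

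In the second, a stable weighted potential game on an unknown connected network of $d\ge2$ players is seen through unknown full-column-rank linear sensors, and the data are aligned responses to mechanism interventions. Identification always needs more than $d-\sqrt{2d}$ targets. For generic coefficients we find the exact number on every such network. It is determined by the largest subgraph that is a once-subdivided clique with a leaf at each branch vertex.

## 1 Introduction

**Motivation and setting.** The equilibrium $V=BV+\eta$ of a linear feedback system does not reveal $B$ through its covariance. Dadgostari and Nazemi (2026a), henceforth DN, observe that a potential game forces $B$ to be symmetrizable, and that this removes part of the ambiguity. For symmetric $B$ on $m$ players they show that a generic covariance is compatible with finitely many games, at most $2^{O(m^2)}$. They conjecture that the stability condition $\rho(B)<1$ leaves only one.

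DN also study $d$ players observed through unknown linear sensors. With unknown wiring, $d-1$ mechanism targets suffice when the remaining player is a parent of all the others, and $d$ are needed otherwise. That count makes no use of the potential.

**Two questions.** The first concerns the observed layer. Is the finite ambiguity small, and how far can stability be relaxed before it appears? The second concerns the latent layer. A potential removes about half of the free coefficients of $B$, so can it remove a constant fraction of the experiments?

**Contributions and scope.** All results concern linear models with zero diagonal and population data.

1. We find the exact range of spectral bounds under which covariance identifies a stable symmetric game in every dimension. Suppose that the truth has $\rho(B)<r\le1$ and symmetric alternatives may have $\rho(B')\le R$. There is no alternative when $r+R\le2$. When $r+R>2$, the worst case over open sets of games is $m^{(1+o(1))m}$ alternatives (Theorem 1).
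2. We determine the largest generic fibre of symmetric games up to a single-exponential factor. It lies between $m!$ and $12^m m!$ (Theorem 2).
3. For stable weighted potential games on connected networks, with unknown full-column-rank linear sensors and unknown wiring, we prove that fewer than $\sqrt{2d}$ players can be left untargeted. Given aligned response maps and generic coefficients, a matching condition characterizes the identifying target sets (Theorem 3).

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes the models. Sections 4 and 5 treat the two layers. Section 6 gives a recovery procedure and Section 7 lists limitations. Appendix A contains the proofs.

## 2 Related work

**Symmetric interactions.** DN's Theorem 14 and its proof bound the generic fibre size by
$$\min\Big\{3^N,\ 2^{\binom m2}\tbinom Nm\Big\},\qquad N=\tbinom{m+1}2,$$
and solve the case $m=2$. Bhattacharjee and Jensen-Butler (2013) earlier used symmetry to identify the weights matrix of a spatial error model. Without symmetry, even a single Gaussian directed cycle is generically non-identified (Boushehrian et al., 2026).

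**State discrimination.** The covariance equation of a symmetric game also arises as the stationarity condition for minimum-error discrimination of linearly independent pure quantum states. Its positive definite solution is unique, by work of Belavkin (1975) and Mochon (2006); see Singal and Ghosh (2014b, Theorem 3.2). This already implies DN's conjecture, and we do not claim that conclusion as new. Our results concern the other solutions. Singal and Ghosh (2014a) report eight solutions, not always real, for three states. We know of no earlier determination of their growth with dimension or of the spectral threshold in Theorem 1.

**Interventions and partial measurement.** For acyclic linear latent models, Squires et al. (2023) show that one intervention per node is sufficient and, in the worst case, necessary. DN's Theorem 16 gives the cyclic count quoted above. We use their reduction of response maps to rows of $(I-B)^{-1}$ (Lemma 1 and Proposition 5). Related affine completions appear in Dadgostari and Nazemi (2026b).

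Hendrickx et al. (2019) study recovery from such rows for directed networks of known topology. Van Waarde et al. (2018) treat known undirected graphs using whole transfer functions. Our setting has static responses, unknown topology and unknown potential weights. The square-root term in our count is analogous to the bound of Ledermann (1937) in factor analysis, and the step from generic rank to matchings follows Edmonds (1967).

## 3 Linear potential games (the objects)

Player $i$ chooses $v_i\in\mathbb R$ and receives
$$-\tfrac12v_i^2+v_i\Big(\eta_i+\sum_{j\ne i}B_{ij}v_j\Big).$$
The matrix $B$ has zero diagonal. We write $C=I-B$, assume it invertible, and put $P=C^{-1}$. The unique Nash equilibrium is $V=P\eta$. The disturbances are independent, with positive diagonal precision matrix $\Lambda$. We write $\operatorname{Diag}(A)$ for the diagonal part of a matrix $A$.

**Definition 1 (Game classes).** The game is a *weighted potential game* if $DB$ is symmetric for some positive diagonal $D$ (Monderer and Shapley, 1996). It is *symmetric* if $B=B^\top$ and *stable* if $\rho(B)<1$. The *network* of a weighted potential game is the undirected graph of nonzero entries of $B$.

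**Definition 2 (Covariance fibre and rivals).** For a positive definite $m\times m$ matrix $\Sigma$, let $\mathcal F(\Sigma)$ be the set of symmetric games with covariance $\Sigma$. These are the real solutions of
$$\Psi(C,\Lambda):=C\Lambda C=\Theta,\qquad \Theta:=\Sigma^{-1},\tag{1}$$
with $C$ symmetric of unit diagonal and $\Lambda$ diagonal. Two distinct members of a fibre are *rivals*. A solution is *regular* if the derivative of $\Psi$ is invertible there.

The domain and target of $\Psi$ both have dimension $\binom{m+1}2$. A regular solution therefore persists under small changes of $\Sigma$.

## 4 Identification at the observed layer

### 4.1 The stability threshold

For $0<r\le1$ and $R>0$, let $N_m(r,R)$ be the largest $N$ with the following property. There is a nonempty open set of symmetric $m$-player games $(B,\Lambda)$ with $\rho(B)<r$, each of which has at least $N$ rivals with $\rho(B')\le R$. The open set excludes ambiguity that depends on coincidences among the parameters.

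**Theorem 1 (Sharp threshold).**

**(a) Separation.** If a symmetric game has $\lambda_{\max}(B)<1$, then every rival satisfies
$$\lambda_{\max}(B+B')>2.$$
In particular, $\rho(B)+\rho(B')>2$.

**(b) Transition.** For fixed $0<r\le1$ and $R>0$,
$$N_m(r,R)=\begin{cases}0\ \text{ for every } m,& r+R\le2,\\[2pt] m^{(1+o(1))m}\ \text{ as } m\to\infty,& r+R>2.\end{cases}$$
The lower bound is attained with covariances whose condition numbers are bounded in terms of $r$ and $R$ alone.

With $r=1$, the theorem shows that the selection rule in DN's conjecture has no slack. Admitting alternatives with $\rho(B')\le1.001$ can turn a unique answer into $m^{(1+o(1))m}$ answers. A known margin $\rho(B)<r$ for the truth buys exactly the tolerance $R=2-r$.

**Remark 1 (The rivals differ causally).** In the construction, a base game consists of small cliques and many isolated players. Each rival assigns almost all of the isolated players to cliques, and every balanced assignment occurs. A common upward shift to a clique raises its mean action in the base game and lowers it in each constructed rival.

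### 4.2 The size of the fibre

The upper bound in Theorem 1 follows from a count that needs no spectral assumption.

**Theorem 2 (Factorial fibres).** Let $m\ge1$.

**(a) Lower bound.** There is a nonempty open set of covariances with $|\mathcal F(\Sigma)|\ge m!$.

**(b) Upper bound.** For $\Theta$ outside a proper algebraic set, the number of complex solutions of (1) is at most
$$m!\sum_{j=0}^m\binom mj^3 2^j<12^m\,m!.$$

A generic covariance is also compatible with exactly $m!$ acyclic linear models with independent disturbances, one for each ordering. In the worst case, symmetry alone thus leaves at least as many candidates as acyclicity alone.

## 5 Identifiability of the latent game

Now there are $d\ge2$ players and we observe $X=HV$, where $H$ is unknown and has full column rank. For a set $S$ of players, let $B^{(S)}$ be $B$ with the rows in $S$ set to zero. The aligned response map of this intervention is
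$$M^{(S)}=H(I-B^{(S)})^{-1},\qquad M:=M^{(\emptyset)}.$$

**Definition 3 (Response fibre).** Fix a target set $T$. The *response fibre* of a stable weighted potential model $(H,B)$ consists of all such models $(H',B')$ with the same $M$ and the same $M^{(\{j\})}$ for every $j\in T$. Alternatives may have any network, any weights and any full-column-rank $H'$.

As in DN, probes used to acquire the maps are not counted as targets. With no targets, every stable weighted potential $B'$ occurs in the fibre, through $H'=M(I-B')$. We therefore take $T\ne\emptyset$.

Let $U$ be the complement of $T$ and let $u=|U|$. The matrix $A=CD^{-1}$ is symmetric with diagonal $D^{-1}$. Define the vector space
$$\mathcal Y=\{Y\in\mathbb R^{U\times U}:\ Y=Y^\top,\ \ B_{iU}YB_{iU}^\top=0\ \text{ for all } i\in T\},$$
and put
$$A_Y=A+C_{:U}YC_{:U}^\top,\qquad D_Y=\operatorname{Diag}(A_Y)^{-1},\qquad C_Y=A_YD_Y.$$
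Let $\mathcal Y^\circ$ consist of those $Y\in\mathcal Y$ for which $A_Y$ has positive diagonal and $\rho(I-C_Y)<1$. It is an open neighbourhood of $0$ in $\mathcal Y$.

**Proposition 1 (Linear coordinates on the fibre).** Let $(H,B)$ be a stable weighted potential model with connected network.

**(a)** For each $Y\in\mathcal Y^\circ$, the model $(MC_Y,\,I-C_Y)$ lies in the response fibre. It also reproduces $M^{(S)}$ for every $S\subseteq T$. Near $Y=0$ these models are distinct, and none with $Y\ne0$ is a permutation and rescaling of the truth.

**(b)** If $P_{T:}$ has no zero entry, this correspondence is a bijection from $\mathcal Y^\circ$ onto the response fibre.

Each target imposes one linear equation on the $\binom{u+1}2$ free entries of $Y$. To count the independent equations, say that a target *covers* an unordered pair $\{a,b\}\subseteq U$ if it is adjacent to both $a$ and $b$ in the network $G$. We allow $a=b$. Let $\mu$ be the largest number of pairs that can be assigned distinct covering targets, and put
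$$\delta(G,T)=\binom{u+1}2-\mu.$$

Let $\Gamma_u$ be obtained from the complete graph on $u$ vertices by subdividing each edge once and attaching a leaf to each original vertex. Let $\sigma(G)$ be the largest $u$ for which $G$ contains $\Gamma_u$ as a subgraph, not necessarily induced.

**Theorem 3 (Exact intervention requirement).** Let $(H,B)$ be a stable weighted potential model with connected network $G$, and let $T\neq\emptyset$.

**(a) Necessity.** If $\delta(G,T)>0$, the model is not identified up to permutation and scaling. This holds for all coefficient values and disturbance laws, even if every subset of $T$ is intervened on and arbitrary shift probes are used.

**(b) Generic sufficiency.** For $A$ outside a proper algebraic subset of the symmetric matrices supported on $G$ and the diagonal, the response fibre is parametrized by an open subset of $\mathbb R^{\delta(G,T)}$. It is a single point exactly when $\delta(G,T)=0$.

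**(c) Minimal number of targets.** The generic minimum is $d-\sigma(G)$, and
$$d-\sigma(G)\ \ge\ d-\left\lfloor\frac{\sqrt{8d+9}-3}{2}\right\rfloor\ >\ d-\sqrt{2d}.$$
The first inequality is an equality for the complete network.

The potential therefore improves DN's count. Generically, any one player of a connected network can be left untargeted, even one with a single neighbour. On the path $1-2-3-4-5$, the targets $\{1,3,5\}$ suffice. The saving is nevertheless a vanishing fraction of $d$: a complete network of $104$ players needs $91$ targets.

**Corollary 1 (Sparse networks and optimal design).** The saving $\sigma(G)$ is at most $2$ on trees, at most $4$ on planar networks, and at most the maximum degree. Given a connected $G$ and an integer $u$, deciding whether $\sigma(G)\ge u$ is NP-complete.

**Remark 2 (Genericity is needed for sufficiency).** In an aggregative game, $B_{ij}=\alpha_i\beta_j$ for $i\ne j$, so the rows $B_{iU}$ with $i\in T$ are parallel. Then $\mathcal Y\ne0$ whenever $u\ge2$. By Proposition 1(a), a stable game of this kind needs at least $d-1$ targets even on the complete network.

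## 6 Algorithms

**Checking a design.** One bipartite matching computation gives $\delta(G,T)$.

**Recovering the game.** Suppose that $P_{T:}$ has no zero entry and $\mathcal Y=0$.

1. Recover $P_{T:}$ from the response maps, as in DN or from (8) below.
2. Find $D_T=\operatorname{diag}(d_i)$, up to an irrelevant common factor, from $d_iP_{ij}=d_jP_{ji}$. Put $L=-P_{TT}^{-1}P_{TU}$.
3. Solve the following linear equations for a symmetric matrix $W$:
$$L_{i:}WL_{i:}^\top=\frac{1-(P_{TT}^{-1})_{ii}}{d_i},\qquad i\in T.$$
4. Set $A_{UU}=W$, $A_{TU}=LW$ and $A_{TT}=P_{TT}^{-1}D_T^{-1}+LWL^\top$. Return $C=A\operatorname{Diag}(A)^{-1}$ and $H=MC$.

Step 4 is the block form of $P_{T:}A=I_{T:}D^{-1}$, and step 3 imposes $A_{ii}=1/d_i$. The solution is unique because $L=-B_{TU}C_{UU}^{-1}$ and $\mathcal Y=0$. The procedure does not use the network.

## 7 Limitations and open questions

**Limitations.**

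1. **Worst-case counts.** The lower bounds in Theorems 1 and 2 hold on open sets. They do not describe every covariance or a randomly drawn one.
2. **Nature of the rivals.** A rival of a stable game has a unique Nash equilibrium, but its potential is not concave. Rivals share second moments, and non-Gaussian disturbances may distinguish them.
3. **Information class.** Theorem 3 concerns row-removing interventions and unknown wiring. Known wiring, sensor anchors or other payoff edits can change the count. We give no finite-sample guarantees.

**Open questions.** The exponential factor between $m!$ and $12^m m!$ is undetermined, as is the smallest generic fibre size. We also do not know whether $N_m(r,R)\ge m!\,e^{-O(m)}$ throughout the region $r+R>2$.

## References

- Belavkin, V. P. (1975). Optimal multiple quantum statistical hypothesis testing. *Stochastics* 1.
- Bhattacharjee, A., and Jensen-Butler, C. (2013). Estimation of the spatial weights matrix under structural constraints. *Regional Science and Urban Economics* 43.
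- Boushehrian, A., Salehkaleybar, S., and Kiyavash, N. (2026). Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781.
- Dadgostari, F., and Nazemi, N. (2026a). Equilibrium causal games: separation, identification, and the identifiability of cyclic latent states. arXiv:2607.19531.
- Dadgostari, F., and Nazemi, N. (2026b). Equilibrium causal digital twins: validation, transport, and identification limits. arXiv:2607.21667.
- Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards* 71B.
- Hendrickx, J. M., Gevers, M., and Bazanella, A. S. (2019). Identifiability of dynamical networks with partial node measurements. *IEEE Transactions on Automatic Control* 64. arXiv:1803.05885.
- Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2.
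- Mochon, C. (2006). Family of generalized "pretty good" measurements and the minimal-error pure-state discrimination problems for which they are optimal. *Physical Review A* 73, 032328.
- Monderer, D., and Shapley, L. S. (1996). Potential games. *Games and Economic Behavior* 14.
- Morgan, A., and Sommese, A. (1987). A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation* 24.
- Singal, T., and Ghosh, S. (2014a). Minimum error discrimination of linearly independent pure states: analytic properties of POVM. arXiv:1402.4553.
- Singal, T., and Ghosh, S. (2014b). Minimum error discrimination for an ensemble of linearly independent pure states. arXiv:1407.5389.
- Squires, C., Seigal, A., Bhate, S., and Uhler, C. (2023). Linear causal disentanglement via interventions. *ICML*.
- van Waarde, H. J., Tesi, P., and Camlibel, M. K. (2018). Identifiability of undirected dynamical networks: a graph-theoretic approach. arXiv:1803.05247.

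## Appendix A: Proofs

We repeatedly use Sylvester's criterion: $A_1X+XA_2=0$ forces $X=0$ if no eigenvalue of $A_1$ is the negative of an eigenvalue of $A_2$.

### Theorem 1(a) (separation)

Let $(C,\Lambda)$ and $(C',\Lambda')$ solve (1), with $C\succ0$. Expanding both sides gives
$$(P-P')(C+C')(P-P')=P(C'-C)P-P'(C'-C)P'.$$
Multiply by $\Theta$ and take traces. Since $P\Theta P=\Lambda$ and $P'\Theta P'=\Lambda'$,
$$\operatorname{tr}\big[\Theta(P-P')(C+C')(P-P')\big]=\operatorname{tr}\big[(\Lambda-\Lambda')(C'-C)\big]=0.$$
The last equality holds because $C'-C$ has zero diagonal.

Suppose that $\lambda_{\max}(B+B')\le2$, that is, $C+C'\succeq0$. As $\Theta\succ0$, the zero trace gives $(C+C')(P-P')=0$. Hence $C'P=CP'$, and so $C'PC'=C$. The symmetric matrix $C^{-1/2}C'C^{-1/2}$ therefore squares to $I$, which implies $C'\preceq C$. Both matrices have trace $m$, so $C'=C$ and then $\Lambda'=\Lambda$. ∎

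### Theorem 2(a) (one game for each ordering)

Consider $\Sigma=W\Delta_\tau W^\top$, where $W$ is invertible and $\Delta_\tau=\operatorname{diag}(\tau,\tau^2,\dots,\tau^m)$. We seek invertible symmetric matrices $C$ with unit diagonal for which $C\Sigma C$ is diagonal. For $\tau>0$, each gives a member of $\mathcal F(\Sigma)$.

*Step 1 (rescaled equations).* Put $F=CW$ and introduce unknowns $y_{jk}$ for $k<j$. Consider the square system
$$F_{jk}=\tau^{j-k}y_{jk}\qquad(k<j),\tag{2}$$
$$\sum_{k<j}F_{ik}y_{jk}+\sum_{k\ge j}\tau^{k-j}F_{ik}F_{jk}=0\qquad(i<j).\tag{3}$$
Under (2), multiplying the left side of (3) by $\tau^j$ gives $(C\Sigma C)_{ij}$.

*Step 2 (the limit $\tau=0$).* Equations (2) now say that $CW$ is upper triangular. They are linear in $C$ and can be solved row by row, starting from the last. In row $j$, the entries $C_{jk}$ with $k\ge j$ are already known. The remaining entries solve a system whose matrix is the leading block of $W$ of order $j-1$.

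Thus, if the leading principal minors of $W$ are nonzero, (2) is a nonsingular linear system with a solution $C_0(W)$ rational in $W$. Since $C_0(I)=I$, this solution is invertible for generic $W$.

For such $W$, the matrix $F$ is triangular and invertible. For each $j$, equations (3) are then a nonsingular linear system in $(y_{jk})_{k<j}$. The Jacobian of (2)–(3) in $(C,y)$ is block triangular and invertible. The implicit function theorem continues the solution to all nearby $(W,\tau)$.

*Step 3 (all orderings).* Choose $W$ so that Step 2 applies to $\Pi W$ for every permutation matrix $\Pi$. Undoing the permutation gives a branch of solutions for $\Sigma$ with limit $C_\Pi=\Pi^\top C_0(\Pi W)\Pi$. The matrix $\Pi C_\Pi W$ is upper triangular and invertible. Hence the positions of the first nonzero entries in the rows of $C_\Pi W$ determine $\Pi$, and the $m!$ limits are distinct.

Fix a small $\tau>0$. The branches remain distinct and invertible for all $W'$ near $W$. The map $W'\mapsto W'\Delta_\tau W'^\top$ is a submersion at invertible matrices, so the resulting covariances contain an open set. ∎

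### Theorem 2(b) (upper bound)

We work over $\mathbb C$ and replace the $\binom{m+1}2$ unknowns by $3m$ unknowns.

*Step 1 (genericity).* Call $(C,\Lambda)$ *good* if it is regular and the eigenvalues $z_1,\dots,z_m$ of $C\Lambda$ satisfy $z_a+z_b\ne0$ for all $a\le b$. Both requirements are nonvanishing conditions on polynomials. Both hold at $(I,I)$, where the derivative of $\Psi$ is $2\dot C+\dot\Lambda$. The points that are not good form a proper subvariety, whose image lies in a proper algebraic set. Fix $\Theta$ outside that set, so that every solution of (1) is good.

*Step 2 (a smaller system).* Write $\Lambda=\operatorname{diag}(\lambda)$. Let $E_k(\lambda)$ be the coefficient of $\zeta^k$ in $\det(I-\zeta\Theta\Lambda)$. It has degree at most one in each $\lambda_i$.

Identify $p\in\mathbb C^m$ with the polynomial $p(\zeta)=1+\sum_jp_j\zeta^j$. Let $Q_k(p)$ be the coefficient of $\zeta^{2k}$ in $p(\zeta)p(-\zeta)$. It has degree at most two in $p$.

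Let $E=(E_1,\dots,E_m)$ and $Q=(Q_1,\dots,Q_m)$, with Jacobian matrices $\partial E$ and $\partial Q$. Consider the system
$$Q(p)=E(\lambda),\qquad \nu^\top\partial Q(p)=2e_1^\top,\qquad \nu^\top\partial E(\lambda)=\mathbf 1^\top\tag{4}$$
in $(\lambda,p,\nu)\in\mathbb C^{3m}$.

*Step 3 (each solution of (1) gives an isolated solution of (4)).* Fix a solution $(C^0,\Lambda^0)$. By Sylvester's criterion, the map $\dot C\mapsto C^0\Lambda^0\dot C+\dot C\Lambda^0C^0$ is invertible on symmetric matrices. Near $\lambda^0$ there is therefore a holomorphic symmetric matrix $C(\lambda)$ with
$$C(\lambda)\Lambda C(\lambda)=\Theta,\qquad C(\lambda^0)=C^0.$$
Its diagonal is unconstrained. Let $p(\lambda)$ be the polynomial $\det(I+\zeta C(\lambda)\Lambda)$. Since $(C(\lambda)\Lambda)^2=\Theta\Lambda$, we have $Q(p(\lambda))=E(\lambda)$.

Differentiate $C\Lambda C=\Theta$, multiply by $C^{-1}$ and take traces. This gives $2\operatorname{tr}(\dot C\Lambda)+\operatorname{tr}(C\dot\Lambda)=0$. As $p_1=\operatorname{tr}(C\Lambda)$, it follows that
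$$2\,\frac{\partial p_1}{\partial\lambda_i}=C(\lambda)_{ii}.\tag{5}$$

The matrix $\partial Q$ is invertible at $p=p(\lambda^0)$. Indeed, a kernel vector satisfies
$$\dot p(\zeta)p(-\zeta)+p(\zeta)\dot p(-\zeta)=0,\qquad \dot p(0)=0,\qquad \deg\dot p\le m.$$
Goodness makes $p(\zeta)$ and $p(-\zeta)$ coprime of degree $m$. So $p$ divides $\dot p$, which forces $\dot p=0$.

Near $(\lambda^0,p(\lambda^0))$, the first equation of (4) thus forces $p=p(\lambda)$, and the second determines $\nu$. By the chain rule and (5), the third says that $C(\lambda)$ has unit diagonal. This holds at $\lambda^0$ and, by regularity, at no other nearby point. We have obtained an isolated solution of (4).

*Step 4 (injectivity).* Suppose that two solutions of (1) give the same $(\lambda,p)$. Then $A_1=C_1\Lambda$ and $A_2=C_2\Lambda$ have the same spectrum and the same square. Hence
$$A_1(A_1-A_2)+(A_1-A_2)A_2=0.$$
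Sylvester's criterion gives $A_1=A_2$. Since $\Lambda$ is invertible, $C_1=C_2$.

*Step 5 (counting).* We use the multihomogeneous Bézout theorem (Morgan and Sommese, 1987). Split the variables of a square polynomial system into groups of sizes $n_j$, and suppose that equation $i$ has degree at most $d_{ij}$ in group $j$. Then the number of isolated solutions is at most the coefficient of $\prod_j\xi_j^{n_j}$ in $\prod_i\sum_jd_{ij}\xi_j$.

Take each $\lambda_i$ as its own group, and take $p$ and $\nu$ as two further groups. With $\xi=\xi_1+\dots+\xi_m$, the bound for (4) is the coefficient of $\xi_1\cdots\xi_m\,a^mb^m$ in
$$(\xi+2a)^m(a+b)^m(\xi+b)^m.$$
Taking $a^j$ from the first factor forces $a^{m-j}b^j$ from the second and $b^{m-j}$ from the third. The remaining power $\xi^m$ contributes $m!$. The coefficient is therefore
$$m!\sum_j\binom mj^32^j\le m!\Big(\sum_j\binom mj2^{j/3}\Big)^3=m!\,(1+2^{1/3})^{3m}<12^m\,m!.\qquad∎$$

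### Theorem 1(b) (transition)

The case $r+R\le2$ follows from part (a). Since $\Psi$ is dominant, every nonempty open set of games contains one to which Theorem 2(b) applies. Hence $N_m(r,R)\le12^m m!$. It remains to prove the lower bound when $r+R>2$.

*Step 1 (constants).* Choose $s\in(0,r)$ with $s+R>2$, and put $x=1-s$. For an integer $k$, put
$$y=1+\frac{s}{k-1},\qquad t_*=1-\frac{2x}{k}.$$
Fix $k>2+4/s$ so large that $1+x/t_*<R$ and $|y/t_*-1|<R$. This is possible because these quantities tend to $2-s$ and $0$. Note that $\max(x,\tfrac12)<t_*<1$.

*Step 2 (the base game).* A *hub* consists of $k$ players with unit precisions and with every off-diagonal entry of $B$ equal to $s/(k-1)$. With $f=\mathbf 1/\sqrt k$, its matrix is
$$C_{\rm hub}=x\,ff^\top+y\,(I-ff^\top).$$

Fix an integer $g\ge1$ and let $\ell=\lfloor m/(k+g)\rfloor$. The base game is the disjoint union of:

- $\ell$ hubs;
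- $g\ell$ isolated *free* players, with precisions $x/w_i$ to be chosen;
- the remaining players, isolated and with precision $1$.

Its spectral radius is $s<r$.

*Step 3 (a rival on one block).* Take one hub and a set $S$ of $g$ free players. Split their coordinate space as $\mathcal V\oplus\mathcal W$. Here $\mathcal V$ is spanned by $f$ and the $e_i$ with $i\in S$, and $\mathcal W$ consists of the hub vectors with zero sum. Define
$$t=\frac{k+x(g-2)}{k+x\sum_{i\in S}w_i},\qquad n_0^2=\frac{k(1-t)}{2x},\qquad n_i^2=\frac{1-tw_i}{2}\quad(i\in S).\tag{6}$$
The definition of $t$ gives $n_0^2+\sum_in_i^2=1$. When these squares are nonnegative, take their nonnegative roots and put
$$n=n_0f+\sum_{i\in S}n_ie_i,\qquad J=I_{\mathcal V}-2nn^\top,\qquad Z=t\,(xJ\oplus yI_{\mathcal W}).$$

Since $x+(k-1)y=k$, the diagonal entry of $Z$ at a hub player is $t(1-2xn_0^2/k)=t^2$. At a free player it is $tx(1-2n_i^2)=t^2xw_i$. Set
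$$\Lambda'=\operatorname{Diag}(Z),\qquad C'=\Lambda'^{-1/2}Z\Lambda'^{-1/2}.$$
Then $C'$ is symmetric with unit diagonal. As $J^2=I$, we have $Z^2=t^2(C_{\rm hub}^2\oplus x^2I_g)$. Therefore
$$C'\Lambda'C'=\Lambda'^{-1/2}Z^2\Lambda'^{-1/2}=C_{\rm hub}^2\oplus\operatorname{diag}(x/w_i).$$
This is the precision matrix of the base game on the block.

*Step 4 (choice of the $w_i$).* If all $w_i$ equal $1/t_*$, then $t=t_*$, $n=f$ and
$$C'=t_*^{-1}\big(-x\,ff^\top+y(I-ff^\top)\big)\oplus I_g.$$
Here $\rho(I-C')<R$ by Step 1. When all $w_i$ equal a common value $w$, the product $tw$ is strictly increasing in $w$. Lowering $w$ slightly thus makes every $n_i^2$ positive.

By continuity, there is an open interval in $(1,2)$ such that any choice of the $w_i$ from it gives
$$n_0^2>\tfrac12,\qquad n_i^2>0,\qquad x<t<1,\qquad\rho(I-C')<R.$$
Choose all $g\ell$ values $w_i$ in this interval and linearly independent over $\mathbb Q$. Different sets $S$ then have different values of $t$.

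Now assign $g$ free players to each hub, apply Step 3 to each block, and leave the remaining players unchanged. Every assignment gives a rival with $\rho(B')<R$. In that rival, a free player is adjacent to its assigned hub and to no other hub. We obtain
$$\frac{(g\ell)!}{(g!)^\ell}$$
distinct rivals. Moreover, $f^\top C^{-1}f=1/x>0$ while $f^\top C'^{-1}f=t(1-2n_0^2)/x<0$. This justifies Remark 1.

*Step 5 (every constructed rival is regular).* Let $(\dot C,\dot\Lambda)$ lie in the kernel of the derivative of $\Psi$ at a constructed rival. Put
$$Z=\Lambda'^{1/2}C'\Lambda'^{1/2},\qquad X=\Lambda'^{1/2}\dot C\Lambda'^{1/2},\qquad h=\Lambda'^{-1}\dot\Lambda.$$
Then $X$ is symmetric with zero diagonal, $h$ is diagonal, and
$$XZ+ZX+ZhZ=0.\tag{7}$$

We first treat entries between blocks. A hub block of $Z$ has eigenvalues $xt$, $-xt$ and $yt$. A remaining player has eigenvalue $1$. For two different hub blocks we have $t\ne t'$ and $xt<x<yt'$, and also $xt<1$. Sylvester's criterion shows that $X$ vanishes between different blocks. At a remaining player, (7) gives $h_{ii}=0$. It now suffices to treat one hub block.

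Compress (7) to $\mathcal V$:
$$X_{\mathcal{VV}}J+JX_{\mathcal{VV}}+tx\,Jh_{\mathcal{VV}}J=0.$$
The sum of the first two terms commutes with $J$, so $h_{\mathcal{VV}}$ does too. Hence $n$, which spans the $(-1)$-eigenspace of $J$, is an eigenvector of $h_{\mathcal{VV}}$.

In the basis $(f,e_i)$, the matrix $h_{\mathcal{VV}}$ is diagonal. Its entries are the mean of $h$ over the hub and the $h_{ii}$ for $i\in S$. Every coordinate of $n$ is nonzero, so all these entries equal some $\alpha$.

Multiplying (7) on this block by $Z^{-1}$ and taking traces gives $\operatorname{tr}(hZ)=0$. The diagonal of $Z$ is positive and is constant on the hub, so $\alpha\operatorname{tr}Z=0$ and $\alpha=0$. Thus $h_{\mathcal{VV}}=0$, and $h$ is supported on the hub with zero sum.

Next take an orthonormal eigenbasis of $Z$ adapted to $\mathcal V\oplus\mathcal W$, with eigenvalues $z_a$. Equation (7) reads $(z_a+z_b)X_{ab}=-z_az_bh_{ab}$. Since $\operatorname{tr}(hX)=0$,
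$$\sum_{a,b}\frac{z_az_b}{z_a+z_b}\,h_{ab}^2=0,$$
where the sum runs over ordered pairs not both in $\mathcal V$. There are two kinds of terms.

- The mixed pairs have total squared mass $2\|hf\|^2=2\|h\|_F^2/k$. Their coefficients are at least $-txy/(y-x)\ge-ty/s$.
- The pairs in $\mathcal W$ have the remaining mass $(1-2/k)\|h\|_F^2$. Their coefficient is $ty/2$.

Therefore
$$0\ge ty\Big(\frac12-\frac1k-\frac2{ks}\Big)\|h\|_F^2.$$
The bracket is positive by the choice of $k$, so $h=0$.

Equation (7) now says that $X$ anticommutes with $Z$. The only opposite eigenvalues are $\pm xt$, and $-xt$ is simple with eigenvector $n$. Hence $X=nv^\top+vn^\top$ for some vector $v$. The diagonal of $X$ is zero and $n$ has no zero entry, so $v=0$. This proves regularity.

*Step 6 (open sets and the exponent).* By the inverse function theorem, all the constructed rivals persist for every game in a neighbourhood of the base game. They remain distinct, and the strict spectral inequalities are preserved. The eigenvalues of the base precision matrix lie in $(x^2/2,4)$, so on a small neighbourhood the condition number is below $8/x^2$.

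For fixed $k$ and $g$, Stirling's formula gives
$$\log N_m(r,R)\ge\frac{g}{k+g}\,m\log m-O(m).$$
Since $g$ is arbitrary and neither $k$ nor $x$ depends on it, the lower bound follows. ∎

### Proposition 1 (the response fibre)

*Step 1 (what the data determine).* This step follows DN. The matrix $D^{1/2}BD^{-1/2}$ is symmetric with spectral radius below one, so
$$A=D^{-1/2}\big(I-D^{1/2}BD^{-1/2}\big)D^{-1/2}\succ0.$$
Hence $P=D^{-1}A^{-1}$ has positive principal minors.

The matrix $R_S=(I-B^{(S)})P$ has row $P_{i:}$ for $i\in S$ and row $e_i^\top$ otherwise. Its determinant is $\det P_{SS}>0$. Thus every intervention is well posed, and
$$M^{(S)}=MR_S^{-1}.\tag{8}$$
As $M$ has full column rank, two models lie in the same fibre exactly when they share $M$ and $P_{T:}$. They then share $M^{(S)}$ for every $S\subseteq T$.

*Step 2 (membership).* Let $Y\in\mathcal Y^\circ$. The matrix $C_Y$ has unit diagonal, and $D_YC_Y$ is symmetric. So $I-C_Y$ defines a stable weighted potential game.

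For $i\in T$ we have $(A_Y)_{ii}=A_{ii}+B_{iU}YB_{iU}^\top=A_{ii}$. Thus $D_Y$ agrees with $D$ on $T$. Since $P_{T:}C_{:U}=0$,
$$P_{T:}C_Y=P_{T:}AD_Y=I_{T:}D^{-1}D_Y=I_{T:}.$$
Hence $(C_Y^{-1})_{T:}=P_{T:}$. The sensor matrix $MC_Y$ gives the baseline map $M$, so Step 1 applies.

*Step 3 (distinctness).* Suppose that $C_Y=C_{Y'}$ and that this matrix has a connected network. Symmetrizing weights on a connected network are unique up to a common factor. Since $D_Y$ and $D_{Y'}$ agree on $T$, they are equal. Then $A_Y=A_{Y'}$, and $Y=Y'$ because $C_{:U}$ has full column rank.

The network of $C_Y$ is connected for small $Y$, since it contains the true network. If $P_{T:}$ has no zero entry, it is connected for all $Y\in\mathcal Y^\circ$, because $C_Y^{-1}$ then has a row without zeros.

If $MC_Y=HPC_Y$ is obtained from $H$ by permuting and rescaling columns, then $PC_Y$ is monomial. For small $Y$ it is close to $I$, so it is diagonal. Both $C$ and $C_Y$ have unit diagonal, which gives $C_Y=C$ and hence $Y=0$. This proves (a) and the injectivity in (b).

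*Step 4 (completeness).* Assume that $P_{T:}$ has no zero entry. Let $(H',B')$ lie in the fibre, with weights $D'$ and $A'=C'D'^{-1}$. Both $DP$ and $D'P'$ are symmetric, and $P'_{TT}=P_{TT}$. So $D'_T$ is proportional to $D_T$, and we rescale $D'$ to make them equal. Then
$$P_{T:}A'=P'_{T:}A'=I_{T:}D'^{-1}=P_{T:}A.$$
The symmetric matrix $P(A'-A)P^\top$ has zero rows on $T$, so it is supported on $U\times U$. Call that block $Y$. Then $A'=A_Y$.

The diagonals of $A'$ and $A$ agree on $T$, so $Y\in\mathcal Y$. Finally, $C'=A'\operatorname{Diag}(A')^{-1}=C_Y$, whence $Y\in\mathcal Y^\circ$ and $H'=MC_Y$. ∎

### Theorem 3 (intervention counts)

Up to nonzero column factors, the equations defining $\mathcal Y$ have the matrix
$$\mathsf L_{i,\{a,b\}}=B_{ia}B_{ib},\qquad i\in T,\quad a,b\in U.$$
An entry is nonzero exactly when the target covers the pair.

*(a)* A nonzero minor has a nonzero term in its determinant expansion, and that term is a matching. So $\operatorname{rank}\mathsf L\le\mu$ and $\dim\mathcal Y\ge\delta(G,T)$.

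If $\delta(G,T)>0$, Proposition 1(a) supplies inequivalent models with the same $M^{(S)}$ for every $S\subseteq T$. Give them the true disturbances in each environment. The observations $M^{(S)}(\eta^{(S)}+\text{shift})$ then coincide.

*(b)* Take the square minor of $\mathsf L$ selected by a maximum matching. When $\operatorname{Diag}(A)=I$, the entries $B_{ia}=-A_{ia}$ on edges between $T$ and $U$ are independent variables. The variables of row $i$ occur in no other row, and distinct nonzero entries of that row are distinct monomials. Different matchings thus contribute different monomials to the determinant, and nothing cancels. The minor is a nonzero rational function of $A$, so generically $\dim\mathcal Y=\delta(G,T)$.

Each entry of $P$ is also a nonzero rational function of $A$. To see this, put small equal positive coefficients on all edges. Then $P=\sum_jB^j$ is entrywise positive, because $G$ is connected. Proposition 1(b) therefore applies generically and gives the claim.

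*(c)* The equality $\delta(G,T)=0$ says that distinct targets can be chosen as a common neighbour for each pair of distinct vertices of $U$ and as a neighbour for each single vertex of $U$. This is exactly a copy of $\Gamma_u$ whose original vertices are $U$. The largest possible $u$ is thus $\sigma(G)$.

The graph $\Gamma_u$ has $u(u+3)/2$ vertices. So $\sigma(G)(\sigma(G)+3)/2\le d$, and the complete network contains every $\Gamma_u$ with at most $d$ vertices. Solving the quadratic inequality gives the stated bounds. ∎

### Corollary 1 (sparse networks and design)

The graph $\Gamma_3$ contains a cycle, and $\Gamma_5$ contains a subdivision of the complete graph on five vertices. The original vertices of $\Gamma_u$ have degree $u$. These facts give the three bounds.

A copy of $\Gamma_u$ is a polynomial-size certificate. For hardness, take a connected instance of the clique problem with clique size $u\ge3$. Subdivide every edge once and attach a leaf to every original vertex. In the new graph, only original vertices can have degree at least three, and two of them have a common neighbour exactly when they were adjacent. The new graph therefore contains $\Gamma_u$ exactly when the instance contains a clique of size $u$. ∎
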